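# Almost-Linear-Time Gaussian Graphical Model Selection from Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms that learn a Gaussian graphical model on $p$ variables from a Glauber trajectory examine every pair of variables, although $O(p\log p)$ updates determine the graph. With independent samples, finding even one edge is the light bulb problem, whose best known exponent for weak correlations is at least $4/3$. We show that dynamics removes this obstacle. For every $\eta>0$, a deterministic algorithm recovers the graph in time $O(p^{1+\eta})$ from a trajectory of length $O(\log p)$. Once the update times have been indexed, it finds any single neighborhood in time $O(p^{\eta})$. We assume bounded degree, a minimum edge strength, and bounded ratios of marginal to conditional variances. From a stationary start, or a start at the mean, no mixing assumption is needed. Under a spectral gap the start is arbitrary. The algorithm matches the times when a node is persistently displaced with the times when other nodes receive no update. Its analysis rests on a dimension-free Dirichlet form inequality: to exponential order, no cause of a persistent displacement is likelier than the silence of one clock.

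## 1 Introduction

A Gaussian graphical model (GGM) records the conditional dependences among $p$ jointly Gaussian variables in a graph. Structure learning asks for this graph from data. Tirukkonda, Rayas and Dasarathy [1] posed the problem for data generated by Glauber dynamics, following the work of Bresler, Gamarnik and Shah [2] on the Ising model. They sought both a short observation time and an estimator that is cheap and local.

Later work concentrated on the first goal [3, 4]. For fixed degree and edge strength, the optimal observation time is now known to be $\Theta(\log p)$. Such a trajectory is a list of $O(p\log p)$ updates, and the answer is a list of $O(p)$ edges. Yet all these algorithms take time $\Omega(p^2)$.

For independent samples, a gap of this kind is a long-standing obstacle. A GGM with one edge consists of independent variables and one hidden correlated pair. Finding the pair is the Gaussian form of the *light bulb problem* [5]. For small constant correlation, the best exponent we know of is $2\omega/3$, where $\omega\ge2$ is the matrix multiplication exponent [6, 7]. A learner that searches over pairs by these methods cannot go below $p^{4/3}$. We show that a Glauber trajectory permits exponents arbitrarily close to one.

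**SIL-GL (Silence Indexing and Lookup for Graph Learning).** Occasionally a node jumps far and then receives no update for a long time $t$. Nearby nodes are displaced throughout this silence, and each can see the displacement in its own values. The first stage of SIL-GL indexes the nodes by the windows in which they are silent. In the second stage, each node looks up who was silent when it was displaced. This leaves $O(p^\eta)$ candidates per node, which a local edge test then checks. Theorem 1 gives exact recovery in time $O(p^{1+\eta})$ from observation time $O(\log p)$, even for chains that are far from mixing on this horizon. Theorem 2 treats arbitrary starts under a spectral gap, which includes the Dobrushin regime of [1]. There the running time is $p^{1+o(1)}$ even for vanishing edge strength $\kappa$, provided $\kappa\sqrt{\log p}\to\infty$.

**A rate-one inequality.** A silence of length $t$ has probability $e^{-t}$. The lookup is efficient only if displacements of that length are about equally rare. A bound $e^{-ct}$ with a fixed $c<1$ would not give exponent one. Lemma 1 gives $c$ arbitrarily close to $1$, uniformly in $p$.

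**Comparison with independent samples.** Proposition 7 records two separations that hold for any number of independent samples. Finding an edge by key lookup then costs $\Omega(p^{2/(1+\kappa)})$, and finding one neighborhood requires the values of $\Omega(p)$ variables.

**Scope.** Our results concern the dependence on $p$. The constants are exponential in a polynomial of the other parameters under a spectral gap, and doubly exponential without one. We do not claim that the method is practical. We also use a variance bound and a condition on the start that the slower algorithms of [3, 4] do not need.

## 2 Preliminaries & Problem Statement

**Notation.** We write $[p]=\{1,\dots,p\}$ with $p\ge2$. Logarithms are natural. For a set of times $J$, $|J|$ is its Lebesgue measure. In the theorems and proofs, $O(\cdot)$ hides only universal constants.

### 2.1 Gaussian Graphical Models

Let $\Sigma\succ0$ and $\Theta=\Sigma^{-1}$. The graph of $\mathcal N(0,\Sigma)$ has an edge $\{i,j\}$ exactly when $\Theta_{ij}\neq0$. The neighborhood of $v$ is $N(v)$, and $\operatorname{cl}(v)=N(v)\cup\{v\}$. Put
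$$\sigma_i=\Theta_{ii}^{-1/2},\qquad A_{ij}=\sigma_i\sigma_j\Theta_{ij},\qquad \mu=\mathcal N(0,A^{-1}),\qquad g(x)=Ax .$$
Then $A_{ii}=1$ and $|A_{ij}|\le1$. Under $\mu$, the variable $g_j$ is standard normal and independent of the coordinates $x_{-j}$.

The learner is given three parameters: a bound $d\geq 1$ on the degree, a lower bound $\kappa\in(0,1]$ on $|A_{ij}|$ over edges, and an upper bound $V\ge1$ on $(A^{-1})_{ii}=\Theta_{ii}\Sigma_{ii}$.

### 2.2 Glauber Dynamics & The Data Model

Each node has an independent Poisson clock of rate one. When the clock of $j$ rings, $Y_j$ is redrawn from its conditional law given the other coordinates. In the normalized coordinates $X_j=Y_j/\sigma_j$, the update is
$$X_j\leftarrow X_j-g_j(X)+\xi,\qquad \xi\sim\mathcal N(0,1),\tag{1}$$
with fresh noise $\xi$. The learner observes $Y$ on $[0,T]$ and does not know the $\sigma_j$. For each node, the input lists its initial value and the time and new value of each update.

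Let $P_jf=\mathbb E_\mu[f\mid x_{-j}]$. This is an orthogonal projection on $L^2(\mu)$, whose norm we write $\|\cdot\|$. For $U\subseteq[p]$, the updates of the nodes in $U$ have generator and Dirichlet form
$$\mathcal L_U=\sum_{j\in U}(P_j-I),\qquad \mathcal E_U(f)=-\langle f,\mathcal L_Uf\rangle=\sum_{j\in U}\|f-P_jf\|^2 .$$

### 2.3 The Structure Learning Problem

The goal is to output $N(v)$ for every $v$ with high probability. We measure the observation time $T$ and the running time on a random-access machine with unit-cost real arithmetic and comparisons.

## 3 Related Work

**Graphical model selection from dynamics.** The algorithm of [2] learns bounded-degree Ising models in time $O(p^2\log p)$. Gaitonde, Moitra and Mossel [8] obtain nearly quadratic time for higher-order Markov random fields, for which independent samples encode noisy parity. They thus show that dynamics can make higher-order interactions as easy as pairs. We show that, for Gaussians, dynamics also makes the search over pairs easier.

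**GGMs from Glauber dynamics.** The closest works are [1, 3, 4]. Under a Dobrushin condition, [1] gives an all-pairs test and a reduction to independent samples. It also proves the lower bound $T=\Omega(\kappa^{-2}\log p)$. Shen, Wu, Majid and Moitra [3] give an all-pairs test with $T=O(d^3\kappa^{-5}\log p)$ and no mixing assumption. Tirukkonda and Dasarathy [4] attain the dependence $\kappa^{-2}$ without mixing, by searching over candidate neighborhoods. Our final check is a sign version of the $i,i,j,i$ test of [1, 3]. Our contribution is the search that precedes it.

**Finding correlated pairs.** Bucketing solves the light bulb problem with an exponent that tends to $2$ as the correlation tends to zero [9]. G. Valiant [10] obtained an exponent below $2$ for every constant correlation, and [6, 7] improved it to $2\omega/3$. Using small subsets as keys is standard in set similarity search; see [11].

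**Reversible Markov processes.** We use three classical devices: the Feynman–Kac bound for additive functionals [12], the resolvent splitting of Kipnis and Varadhan [13], and forward and backward martingales in the manner of Lyons and Zheng [14].

## 4 SIL-GL: Silence Indexing and Lookup for Graph Learning

### 4.1 Intuition behind the Algorithm

Consider an isolated edge $\{i,j\}$. Suppose $j$ jumps by $x$ and is then silent for time $t$, where $\kappa^{-2}\ll x^2\ll t$. This has probability $e^{-(1+o(1))t}$, nearly that of the silence alone. Throughout the silence, $i$ is redrawn around a visibly displaced mean.

Take $k\approx(\log p)/t$ windows in which this happens. On average at most one other node is silent in all of them, so these windows nearly identify $j$. If displacements of $i$ have probability only $e^{-(1-o(1))t}$, then $i$ can afford to try every $k$-subset of the windows in which it is displaced.

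In a large graph a displacement could have many other causes, such as small biases or partial slowdowns spread over many nodes. The next lemma bounds all of them at once.

**Lemma 1 (Rate-one inequality).** *Let the graph have degree at most $d$, and let $\rho>0$ satisfy $(d+1)\rho^3\le1$. Let $h>0$, let $c\in\mathbb R^p$ be supported on $U$ with $\|c\|_2\le\rho^2h$, and put $F(x)=c^\top Ax$. Then every $f\in L^2(\mu)$ satisfies*
$$\int_{\{|F|>h\}}f^2\,d\mu\le(1+3\rho)\,\mathcal E_U(f)+4\rho\|f\|^2 .$$

It follows that, in equilibrium, $|F|$ stays above $h$ for time $t$ with probability at most $e^{-(1-7\rho)t}$. The rate cannot exceed one, even for a single variable.

### 4.2 The SIL-GL Algorithm

Fix $\eta\in(0,1]$ and set
$$\rho=\frac{\eta}{100d},\qquad \gamma=\frac{2\kappa}{(d+2)^2V},\qquad w=\frac{\gamma\rho^{3/2}}{10},\qquad \zeta=\frac{\rho^2w}{3\sqrt V}.$$
Let the set of *scales* $\mathcal T$ consist of the $\lceil4(d+1)V/\zeta^2\rceil$ smallest powers of two that are at least $V/\zeta^2$. Put
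$$t_*=\max\mathcal T,\qquad C=e^{2t_*},\qquad T=C\log p .$$
For each scale $t\in\mathcal T$, define
$$h=w\sqrt t,\quad k=\Big\lceil\frac{\log p}t\Big\rceil,\quad \Lambda=100kt,\quad M=\big\lceil4\Lambda e^{(1+2\rho)t}\big\rceil,\quad B=37\Lambda e^{65\rho t}.$$
Since $t\ge V/\zeta^2$, we have
$$t\ge\rho^{-2}\ge10^4,\quad e^{\rho t}\ge2\cdot10^4\,t,\quad h\ge3V,\quad k\le2\log p,\quad M\le5\Lambda e^{(1+2\rho)t}.\tag{2}$$
The *windows* at scale $t$ are the intervals $[2t(m-1),2tm)$ for $m\in[M]$. By (2), they lie in $[0,T]$.

**Definition 1 (Dispersion).** For a real path $f$, a window $W$ and $a\ge0$, let
$$D_a(f;W)=\inf_{b\in\mathbb R}\big|\{s\in W:|f(s)-b|>a\}\big| .$$
If $f$ has $n$ constant pieces in $W$, sorting its values and sliding an interval of length $2a$ computes this in time $O(n\log (2n))$.

**Definition 2 (Silent and restless windows).** Let $\hat\sigma_i$ be the mean absolute jump of $Y_i$ on $[0,T]$, or $1$ if there is no jump. Node $j$ is *silent* in $W$ if it has no update in the second half of $W$. Node $i$ is *restless* in $W$ if
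$$D_{16h\hat\sigma_i}(Y_i;W)\ge(1-45\rho)t .$$

**Definition 3 (Edge test).** Put $\tau=\kappa/(100d)$ and $q=e^{-2\tau}\tau^4/24$. Take $n=\lfloor T/\tau\rfloor$ consecutive slots of length $\tau$. Suppose the updates of $i$ and $j$ in a slot are exactly $i,i,j,i$, in this order. Let $\Delta_j$ be the jump of $Y_j$, and let $\Delta_i$ be the value of $Y_i$ after the last update minus its value after the first. The slot scores $\operatorname{sign}(\Delta_i\Delta_j)$. All other slots score $0$. The pair $(i,j)$ *passes* if the total score has absolute value at least $0.07\kappa qn$.

**Algorithm SIL-GL.**

1. **Index.** For each scale $t$ and each node $j$ with at most $B$ silent windows, store $j$ under every $k$-subset of its silent windows. Keep the keys of each scale in a sorted table.
2. **Lookup**, computed on demand. If $i$ has more than $B$ restless windows at scale $t$, set $\operatorname{Out}_t(i)=\emptyset$. Otherwise, $\operatorname{Out}_t(i)$ consists of the nodes stored under some $k$-subset of its restless windows.
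3. **Neighborhood of $v$.** At each scale, follow all walks of length at most $d$ from $v$ along the arcs $i\to j$, $j\in\operatorname{Out}_t(i)$. Return the nodes $j\ne v$ reached for which $(v,j)$ passes the edge test.

### 4.3 Performance guarantees

**Assumption 1 (Degree and edge strength).** The graph has degree at most $d$, and $|A_{ij}|\ge\kappa$ on every edge.

**Assumption 2 (Bounded variance ratio).** $\Theta_{ii}\Sigma_{ii}\le V$ for all $i$.

This is a scale-free weakening of the bounded variance assumption of [1].

**Assumption 3 (Initial state).** $Y(0)\sim\mathcal N(z,\Sigma_0)$ is independent of the clocks and noises, with $0\preceq\Sigma_0\preceq\Sigma$ and $z^\top\Theta z\le1$.

This includes the stationary start and the start $Y(0)=0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\eta\in(0,1]$. Given a trajectory of length $T=C\log p$, with probability at least $1-p^{-11}$, SIL-GL*

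1. *returns $N(v)$ exactly for every $v$;*
2. *builds its index from the update times alone, in time $O(C^3p^{1+\eta})$;*
3. *computes each neighborhood in further time $O(C^3p^{\eta})$.*

*The total time is therefore $O(C^3p^{1+\eta})$. The constant $C$ does not depend on $p$, and $\log\log C=O(V^4d^{12}\kappa^{-2}\eta^{-7})$.*

With a spectral gap, one scale suffices and the start is unrestricted.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\lambda_{\min}(A)\ge\lambda>0$, and $Y(0)=y$ is arbitrary. Let $\mathcal T$ contain only the smallest power of two that is at least $V/(\lambda\zeta^2)$, so that*
$$\log C=O\big(V^4d^{11}\lambda^{-1}\kappa^{-2}\eta^{-7}\big).$$
*Run SIL-GL on the last $C\log p$ time units of a trajectory of length at least*
$$\lambda^{-1}\log\big(1+p^{11}y^\top\Theta y\big)+C\log p .$$
*Then conclusions 1–3 of Theorem 1 hold with probability at least $1-p^{-10}$.*

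**Remark 1 (Optimality in $p$).** The lower bound $T=\Omega(\kappa^{-2}\log p)$ of [1, Theorem 3] uses stationary models with $V\le2$, for fixed $d\ge2$ and $\kappa\le1/2$. Writing the output can take time $\Omega(p)$. So our observation time has the optimal order in $p$, and our exponent approaches the optimal one. Letting $\eta\to0$ slowly gives time $p^{1+o(1)}$ whenever $T/\log p\to\infty$.

**Remark 2 (Slow mixing is allowed).** Let $H$ be the random walk matrix of a $d$-regular graph with second eigenvalue at most $1-\epsilon$, where $0<\epsilon\le1$. For $\Theta=I-(1-1/p)H$, we may take $\kappa=1/(2d)$ and $V=1+1/\epsilon$. The relaxation time is at least $p$, which is exponentially longer than the observation time.

**Remark 3 (Dobrushin regime and weak edges).** In Theorem 2 one may take $V=1/\lambda$. A Dobrushin radius $r<1$ permits $\lambda=1-r$, by Gershgorin's theorem. Fix $d$ and $\lambda$, and suppose $\kappa^2\log p\to\infty$. The choice $\eta=(\kappa^2\log p)^{-1/8}$ makes $\log C$ at most a constant times $\eta\log p$. The running time is then $p^{1+o(1)}$.

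*Proof Strategy.* We split each coordinate into a fast part, controlled by Lemma 1, and a slow part that hardly moves within a window. A pigeonhole argument finds a scale at which this works for a whole neighborhood. This shows that restless windows are rare. The same splitting applies to a residual $X_i-\alpha X_j$, with $\alpha$ chosen so that the clock of $j$ plays no role. Hence $X_i$ follows $\alpha X_j$ even when $j$ is silent. Cancellation can make $\alpha$ vanish on an edge, but every edge is spanned by at most $d$ pairs with $|\alpha|\ge\gamma$. Appendix A proves the theorems, and Appendix B proves the lemmas.

## 5 Lower Bounds for Independent Samples

Fix $\kappa\in(0,1)$ and $p\ge4$. Draw any number of independent samples of $p$ standard Gaussians, which are independent except for a uniformly random pair with correlation $\kappa$. This GGM has $d=1$ and $V=1/(1-\kappa^2)$. Let $u_i$ be the column of samples of variable $i$.

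A *key-matching scheme* consists of two maps $\phi,\psi$ from columns to finite subsets of a countable set. The maps may be random, but are independent of the data. The scheme reports $\{i,j\}$ whenever $\phi(u_i)\cap\psi(u_j)\neq\emptyset$. Its cost is
$$\sum_i\big(|\phi(u_i)|+|\psi(u_i)|\big)+\sum_{i\ne j}|\phi(u_i)\cap\psi(u_j)| .$$
Steps 1 and 2 of SIL-GL have this form, with paths in place of columns.

**Proposition 7.** *(a) A key-matching scheme that reports the edge with probability at least $1/2$ has expected cost at least $p^{2/(1+\kappa)}/8$.*

*(b) An algorithm that is given one endpoint and reads at most $m$ other columns finds the second endpoint with probability at most $(m+1)/(p-1)$.*

Part (a) is a Gaussian form of the known limit on bucketing (cf. [9]), and part (b) is elementary. We include them for contrast. On a Glauber trajectory of the same model, the key-matching cost is of order at most $p^{1+\eta}$. Given the update times, one neighborhood needs the values of at most order $p^\eta$ variables.

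## 6 Discussion

The timing of Glauber updates lets a learner find neighbors without comparing all pairs. No comparable algorithm is known for independent samples, and Proposition 7 excludes one of the same type. It does not give a lower bound against all algorithms.

Three questions remain. Can almost-linear time be combined with an observation time polynomial in $d$ and $1/\kappa$? Can Assumption 2 be removed? Is there an analogue for bounded spins? Our method uses unbounded values in an essential way, since a large jump is what lets a weak edge transmit a clear signal.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

We first state five lemmas, under Assumptions 1–3. At scale $t$, write $\Gamma=(A+I/t)^{-1}$. Call node $i$ *good* if $\|\Gamma e_i\|_2\le\zeta\sqrt t$. Call distinct nodes $i,j$ *linked* if both are good and $|\Gamma_{ij}|\ge\gamma V$.

**Lemma 2 (Links).** *(a) For every $v$, there is a scale at which all nodes of $\operatorname{cl}(v)$ are good.*

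*(b) At any scale with this property, every neighbor of $v$ is joined to $v$ by a path of at most $d$ links.*

**Lemma 3 (Dispersion).** *Fix a scale. Let $c$ be supported on $U$ and put $r=(A+I/t)c$. Suppose $\|c\|_2\le\rho^2h$ and $\|r\|_1\le3\sqrt V$. For any $n\ge1$ distinct windows $W_1,\dots,W_n$ and any $a\in[0,2t]$,*
$$\mathbb P\big[D_{4h}(r^\top X;W_l)\ge a\text{ for all }l\ \big|\ \text{clocks outside }U\big]\le3e^{-n(a-18\rho t)} .$$

Say that $j$ *stalls* in $W=[s_0,s_0+2t)$ if it is silent in $W$, it has exactly one update in $[s_0+t-1,s_0+t)$, and the resulting value $x$ of $X_j$ satisfies
$$\big|\{s\in[s_0,s_0+t-1):|X_j(s)-x|\le168h/\gamma\}\big|\le22\rho t .\tag{3}$$

**Lemma 4 (Stalls).** *(a) Given the history before $W$, node $j$ stalls in $W$ with probability at least $e^{-(1+2\rho)t}$.*

*(b) If $j$ stalls in $W$, $|\alpha|\ge\gamma$, and $D_{4h}(X_i-\alpha X_j;W)<22\rho t$, then $D_{80h}(X_i;W)\ge(1-45\rho)t$.*

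**Lemma 5 (Normalization).** *With probability at least $1-4pe^{-T/8}$, every node $i$ has between $T/2$ and $2T$ updates and satisfies $1/4\le\hat\sigma_i/\sigma_i\le5$.*

**Lemma 6 (Edge test).** *With probability at least $1-p^{-18}$, the ordered pairs that pass the test are exactly the edges.*

We also use a standard counting bound. Suppose that, for every $n$, any $n$ out of $M$ given events occur together with probability at most $3\beta^n$. If $b\ge e^2M\beta$, a union bound over subsets of size $n=\lceil b\rceil$ gives
$$\mathbb P[\text{at least }b\text{ events occur}]\le3(eM\beta/n)^n\le3e^{-b}.\tag{4}$$

Fix a scale $t$ for Steps 1–3.

**Step 1: The index is small.** Silences are independent over nodes and windows, and each has probability $e^{-t}$. By (2) and (4), a given node has fewer than $B$ silent windows, except with probability $3e^{-\Lambda}$.

For a fixed key, the number of nodes silent in all its windows is binomial with mean $pe^{-kt}\le1$. It is at least $\Lambda$ with probability at most $1/\Lambda!\le e^{-\Lambda}$. There are at most $(eM/k)^k\le e^{2kt}$ possible keys. So every key stores fewer than $\Lambda$ nodes, except with probability $e^{-\Lambda/2}$.

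A node that is indexed, or that performs lookups, uses at most
$$(eB/k)^k=\big(3700e\,t\,e^{65\rho t}\big)^k\le e^{66\rho kt}\le Q:=(pe^t)^{66\rho}\tag{5}$$
keys. Hence $|\operatorname{Out}_t(i)|\le\Lambda Q$ for every node $i$, good or not.

**Step 2: Good nodes are rarely restless.** Let $i$ be good. Apply Lemma 3 with $U=[p]$, $c=\Gamma e_i$ and $a=(1-45\rho)t$. The events $\{D_{4h}(X_i;W)\ge a\}$ then satisfy the hypothesis of (4) with $\beta=e^{-(1-63\rho)t}$. Since $e^2M\beta\le B$, fewer than $B$ of them occur, except with probability $3e^{-\Lambda}$.

On the event of Lemma 5, the radius in Definition 2 lies between $4h$ and $80h$ in normalized units. So $i$ has fewer than $B$ restless windows.

**Step 3: Links are found.** Let $i,j$ be linked, and put
$$\alpha=\Gamma_{ij}/\Gamma_{jj},\qquad r=e_i-\alpha e_j,\qquad c=\Gamma r .$$
The choice of $\alpha$ gives $c_j=0$. Every diagonal entry of $\Gamma$ lies between $(1+1/t)^{-1}\ge1/2$ and $V$. Hence
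$$\gamma\le|\alpha|\le\sqrt{\Gamma_{ii}/\Gamma_{jj}}\le\sqrt{2V},\qquad \|r\|_1\le3\sqrt V,\qquad \|c\|_2\le3\sqrt V\zeta\sqrt t=\rho^2h .$$
So Lemma 3 applies with $U=[p]\setminus\{j\}$, that is, conditionally on the clock of $j$.

Call $W$ *spoiled* if $j$ is silent in it and $D_{4h}(X_i-\alpha X_j;W)\ge22\rho t$. Any $n$ windows are all spoiled with probability at most $e^{-tn}\cdot3e^{-4\rho tn}$. Since $e^2Me^{-(1+4\rho)t}\le\Lambda$, (4) shows that fewer than $\Lambda$ windows are spoiled, except with probability $3e^{-\Lambda}$.

By Lemma 4(a), the number of stalls of $j$ dominates a binomial variable of mean at least $4\Lambda$. By the Chernoff bound it is at least $2\Lambda$, except with probability $e^{-\Lambda/2}$.

Thus $j$ stalls in at least $\Lambda\ge k$ unspoiled windows. In each of them $j$ is silent and, by Lemmas 4(b) and 5, $i$ is restless. By Steps 1 and 2, neither node exceeds the cap $B$. Therefore $j\in\operatorname{Out}_t(i)$.

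**Step 4: Correctness.** Take a union bound over nodes and ordered linked pairs. Since $kt\ge\max\{\log p,t\}$, the exceptional probabilities at scale $t$ sum to at most
$$11p^2e^{-\Lambda/2}\le11p^{-18}e^{-30t}.$$
Their sum over scales is at most $p^{-18}$. Lemmas 5 and 6 each contribute at most $p^{-18}$, so the total is below $p^{-11}$.

Outside these events every link gives an arc in both directions. By Lemma 2, the walks from $v$ reach all of $N(v)$ at some scale. By Lemma 6, exactly the neighbors are returned.

**Step 5: Running time.** Each node has at most $2T$ updates. Its restless windows at one scale can be found in time $O(T\log T)$, and an edge test takes time $O(T)$. A table operation takes time $O(k\log(pQ))=O(T^2)$, since $\Lambda\le T$.

By (5), at one scale the index costs $O(pQT^2)$ and one neighborhood costs $O((2\Lambda Q)^dT^2)$. We have
$$2\Lambda\le400t_*\log p,\qquad Q^d\le e^{t_*}p^{0.66\eta},\qquad (\log p)^{d+2}\le\big(3(d+2)/\eta\big)^{d+2}p^{\eta/3}.$$
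The numbers $400$, $3(d+2)/\eta$ and $|\mathcal T|$ are at most $t_*$. Summing over scales, one neighborhood therefore costs $O(t_*^{3d+3}e^{5t_*}p^\eta)$. As $d\le\sqrt{t_*}/100$, this is $O(e^{6t_*}p^\eta)=O(C^3p^\eta)$. The index costs at most $p$ times this bound.

Finally, $\zeta^{-2}=O(V^3d^{11}\kappa^{-2}\eta^{-7})$ and $\log t_*=O(dV\zeta^{-2})$. This gives the bound on $C$. ∎

### A.2 Proof of Theorem 2

Since $\lambda\le1$, the single scale satisfies $t\ge V/\zeta^2$, so (2) holds. Every node is good, because
$$\|\Gamma e_i\|_2^2\le(A^{-2})_{ii}\le V/\lambda\le\zeta^2t .$$
This replaces Lemma 2(a), the only place where several scales were needed. It remains to verify Assumption 3 at the time $T_0$ when the retained segment begins.

Let $m(s)$ follow (1) without noise, starting from $X(0)$. An update of $j$ lowers $m^\top Am$ by $(Am)_j^2$. Hence
$$\frac d{ds}\mathbb E[m^\top Am]=-\mathbb E[m^\top A^2m]\le-\lambda\,\mathbb E[m^\top Am].$$
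By Markov's inequality, $m(T_0)^\top Am(T_0)\le1$ except with probability $p^{-11}$.

Given the clocks up to $T_0$, the vector $X(T_0)$ is Gaussian with mean $m(T_0)$. Its covariance is at most $A^{-1}$. Indeed, adding to $X-m$ an independent noiseless path started from $\mu$, with the same clocks, gives a stationary path. We may therefore apply the proof of Theorem 1 conditionally on these clocks. The total failure probability is at most $2p^{-11}\le p^{-10}$. ∎

### A.3 Proof of Proposition 7

(a) We use the following consequence of Gaussian hypercontractivity [15]. If $u,u'$ are jointly Gaussian standard vectors with cross-covariance $\kappa I$, then all measurable $S,S'$ satisfy
$$\mathbb P[u\in S,u'\in S']\le\big(\mathbb P[u\in S]\,\mathbb P[u'\in S']\big)^{1/(1+\kappa)}.$$
Condition on the maps. For a key $K$, let $a_K=\mathbb P[K\in\phi(u)]$, $b_K=\mathbb P[K\in\psi(u)]$ and $x_K=p\sqrt{a_Kb_K}$. At least $p^2/2$ ordered pairs of columns are independent, so the expected cost is at least $\frac12\sum_K(x_K+x_K^2)$. The edge is reported with probability at most
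$$2p^{-2/(1+\kappa)}\sum_Kx_K^{2/(1+\kappa)}\le2p^{-2/(1+\kappa)}\sum_K(x_K+x_K^2).$$
This is at most $4p^{-2/(1+\kappa)}$ times the expected cost. Now average over the maps.

(b) Replace the column of the unknown endpoint by a fresh independent column. On the modified data, the algorithm reads or outputs at most $m+1$ indices, chosen independently of that endpoint. The original run can succeed only if the endpoint is among them. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

By scaling, assume $h=1$ and $\|f\|=1$. Write $\mathcal E=\mathcal E_U(f)$ and $f_j=f-P_jf$. All sums run over $U$. Let $\psi_j$ be $c_jg_j$ clipped to $[-\rho,\rho]$, and let $\tilde F=\sum_j\psi_j$. Since $F=\sum_jc_jg_j$,
$$\mathbf 1\{|F|>1\}\le\sum_j\mathbf 1\{|c_jg_j|>\rho\}+\mathbf 1\{|\tilde F|>1\}.\tag{6}$$

*One large term.* The variable $g_j$ is standard normal and independent of $P_jf$. Chebyshev's inequality gives
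$$\big\|\mathbf 1\{|c_jg_j|>\rho\}f\big\|\le\|f_j\|+|c_j|/\rho .$$
By Minkowski's inequality, the sum in (6) has integral against $f^2d\mu$ at most
$$(\sqrt{\mathcal E}+\rho)^2\le(1+\rho)\mathcal E+\rho+\rho^2.\tag{7}$$

*Many small terms.* Let $\varphi$ be $\tilde F$ clipped to $[-1,1]$. Then $\mathbf 1\{|\tilde F|>1\}\le\varphi\tilde F=\sum_j\varphi\psi_j$. As a function of $x_j$, $\varphi$ is Lipschitz with constant $L_j=\sum_l|c_l||A_{lj}|$.

Let $\varphi_j^0$ be the value of $\varphi$ after $x_j$ is reset so that $g_j=0$. It depends only on $x_{-j}$, and $P_j\psi_j=0$ by symmetry. Therefore
$$|P_j(\varphi\psi_j)|=\big|P_j\big((\varphi-\varphi_j^0)\psi_j\big)\big|\le L_j|c_j|\,P_j(g_j^2)=L_j|c_j| .$$
Expand $f^2=(P_jf)^2+2f_jP_jf+f_j^2$. Using $\|\psi_jP_jf\|\le|c_j|$ and $|\psi_j|\le\rho$, we get
$$\int\varphi\psi_jf^2\,d\mu\le L_j|c_j|+2|c_j|\,\|f_j\|+\rho\|f_j\|^2 .$$
The absolute row sums of $A$ are at most $d+1$, so $\sum_jL_j|c_j|\le(d+1)\|c\|_2^2\le\rho$. Summing over $j$ gives
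$$\int_{\{|\tilde F|>1\}}f^2\,d\mu\le\rho+2\rho^2\sqrt{\mathcal E}+\rho\mathcal E\le(\rho+\rho^2)(1+\mathcal E).\tag{8}$$
Adding (7) and (8) proves the lemma. ∎

### B.2 Proof of Lemma 2

(a) For $a>0$, summing over powers of two gives
$$\sum_{t\in\mathcal T}\frac{1/t}{(a+1/t)^2}\le\frac1a\sum_{t\in\mathcal T}\min\Big\{at,\frac1{at}\Big\}\le\frac4a .$$
By the spectral theorem,
$$\sum_{t\in\mathcal T}\ \sum_{i\in\operatorname{cl}(v)}\frac{\|(A+I/t)^{-1}e_i\|_2^2}{t}\le4\sum_{i\in\operatorname{cl}(v)}(A^{-1})_{ii}\le4(d+1)V .$$
By the choice of $|\mathcal T|$, the inner sum is at most $\zeta^2$ for some $t$.

(b) It suffices to show that links connect $\operatorname{cl}(v)$, which has at most $d+1$ nodes. Partition it into $S\ni v$ and $S'\neq\emptyset$. The vector $(A+I/t)e_v$ is supported on $\operatorname{cl}(v)$. Write it as $u+u'$, with $u$ supported on $S$ and $u'$ on $S'$. Put $m=\|u'\|_\infty\ge\kappa$.

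Since $\Gamma(u+u')=e_v$ and $u'_v=0$, we have $u'^\top\Gamma u'=-u'^\top\Gamma u$. The diagonal entries of $\Gamma^{-1}$ are at most $2$, so Cauchy–Schwarz gives $m^2\le2u'^\top\Gamma u'$. Also $\|u\|_1\le|S|+1$ and $\|u'\|_1\le m|S'|$. Hence
$$\frac{m^2}2\le m\,|S'|(|S|+1)\max_{i\in S,\,j\in S'}|\Gamma_{ij}|\le\frac{m(d+2)^2}4\max_{i\in S,\,j\in S'}|\Gamma_{ij}| .$$
The maximum is thus at least $2\kappa/(d+2)^2=\gamma V$. So a link crosses every partition. ∎

### B.3 Comparison with a stationary path

Lemmas 3 and 5 use the following construction. By linearity of (1), write $X=X^\circ+X^z$. Here $X^z$ is the noiseless path started at $\mathbb EX(0)$, and $X^\circ$ carries the noise and the centered initial state. Let $X'$ be a noiseless path with the same clocks, started from an independent centered Gaussian with covariance $A^{-1}-\operatorname{Cov}X(0)$. Then $X^{\rm st}=X^\circ+X'$ is a stationary Glauber path. We record three facts.

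**(F1)** We have $|X_i^z(s)|\le\sqrt V$ for all $i,s$, and the squared jumps of $X^z$ sum to at most $1$. Indeed, $x^\top Ax$ starts at a value at most $1$, and each noiseless update lowers it by the squared jump. Moreover $x_i^2\le(A^{-1})_{ii}\,x^\top Ax$.

**(F2)** Given the clocks, $X^\circ$ and $X'$ are independent centered Gaussian paths, and $X^{\rm st}(s)\sim\mu$ for every $s$. By Jensen's inequality, every nonnegative convex functional $\Psi$ satisfies
$$\mathbb E[\Psi(X^\circ)\mid\text{clocks}]\le\mathbb E[\Psi(X^{\rm st})\mid\text{clocks}].$$

**(F3)** At an update of $j$, let $\xi^-$ and $\xi^+$ be the values of $g_j(X^{\rm st})$ just before and just after it. The jump is $\xi^+-\xi^-$. Given the clocks, the $\xi^+$ are independent standard normals, because they are the noises in (1). The same holds for the $\xi^-$. Indeed, each $P_j$ is reversible for $\mu$, so the reversed sequence of states is a Gibbs chain started from $\mu$ with the reversed update order. Its noises are the $\xi^-$. We do not use any independence between the two families.

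### B.4 Proof of Lemma 3

All probabilities are conditional on the clocks outside $U$. Split
$$r^\top x=F(x)+S(x),\qquad F(x)=c^\top Ax,\qquad S(x)=c^\top x/t .$$
Let $J=\bigcup_lW_l$, so $|J|=2tn$. For a path $Z$, put $O_b(Z)=|\{s\in J:|F(Z(s))|>b\}|$.

*The fast part.* Let $\chi=\mathbf 1\{|F|>h\}$ and $\beta=1/(1+3\rho)$. Between the fixed ring times of the nodes outside $U$, the process has the bounded generator $\mathcal L_U$. By the Feynman–Kac formula,
$$\mathbb E\,e^{\beta O_h(X^{\rm st})}=\langle1,\mathcal K1\rangle,$$
where $\mathcal K$ is a finite time-ordered product with three kinds of factors:

- $P_j$, for each ring of a node $j\notin U$;
- $e^{s\mathcal L_U}$, for each stretch of length $s$ outside $J$;
- $e^{s(\mathcal L_U+\beta\chi)}$, for each stretch of length $s$ inside $J$.

The first two kinds have norm at most one. By Lemma 1, the self-adjoint operator $\mathcal L_U+\beta\chi$ is at most $4\rho$. Hence $\|\mathcal K\|\le e^{4\rho|J|}$. Since $\beta\ge1-3\rho$ and $0\le O_h\le|J|$, Markov's inequality gives, for every real $y$,
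$$\mathbb P[O_h(X^{\rm st})\ge y]\le e^{-y+7\rho|J|}.$$

By (F2), given all clocks, $F(X'(s))$ is centered with variance at most $c^\top Ac\le(d+1)\rho^4h^2\le\rho h^2/2$. So $O_h(X')$ has conditional mean at most $\rho|J|/2$. Given all clocks and $X^\circ$, it is therefore at most $\rho|J|$ with probability at least $1/2$. Since $O_h(X^{\rm st})\ge O_{2h}(X^\circ)-O_h(X')$, we obtain
$$\mathbb P[O_{2h}(X^\circ)\ge y]\le2e^{-y+8\rho|J|}.\tag{9}$$

*The slow part.* Let $\mathcal M^\pm$ be the process that jumps by $c_j\xi^\pm$ at each update of $j$. By (F3), and because $c$ is supported on $U$, each is a symmetric compound Poisson process. Put $\theta=1/(\rho^2h)$, so that $\theta\|c\|_2\le1$. The increment $\Delta$ of either process over a window satisfies
$$\mathbb Ee^{\theta\Delta}=\exp\Big(2t\sum_j\big(e^{\theta^2c_j^2/2}-1\big)\Big)\le e^{2t}.$$

For a real path $f$, let $\omega_l(f)$ be its largest absolute deviation in $W_l$ from its value at the start of $W_l$. Apply Doob's $L^2$ inequality to the exponentials of $\theta/2$ and $-\theta/2$ times the running increment. This gives $\mathbb Ee^{\theta\omega_l(\mathcal M^\pm)}\le8e^{2t}$.

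By (F3), $t\,\omega_l(S(X^{\rm st}))\le\omega_l(\mathcal M^+)+\omega_l(\mathcal M^-)$. Using (F2), Cauchy–Schwarz, and the independent increments of each $\mathcal M^\pm$, we get
$$\mathbb E\exp\Big(\frac{\theta t}2\sum_l\omega_l(S(X^\circ))\Big)\le(8e^{2t})^n .$$
Let $K$ count the windows with $\omega_l(S(X^\circ))>h$. Markov's inequality gives
$$\mathbb P[K\ge\rho n]\le\big(8e^{2t-t/(2\rho)}\big)^n\le e^{-2tn}.\tag{10}$$

*Conclusion.* By (F1) and (2), $|r^\top X^z|\le3V\le h$. In a window not counted by $K$, take as center $b$ the initial value of $S(X^\circ)$. Then $|r^\top X-b|>4h$ implies $|F(X^\circ)|>2h$. Thus
$$\sum_lD_{4h}(r^\top X;W_l)\le O_{2h}(X^\circ)+2tK .$$
Apply (10), and apply (9) with $y=na-2\rho tn$. The probability in the lemma is at most $e^{-2tn}+2e^{-n(a-18\rho t)}$. Since $a\le2t$, the claim follows. ∎

### B.5 Proof of Lemma 4

(a) Condition on the history before time $s_0+t-1$. The required pattern of the clock of $j$ has probability $e^{-1-t}$.

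The left side of (3) has integral over $x\in\mathbb R$ at most $336ht/\gamma$. So the values $x$ that violate (3) form a set of measure at most
$$\frac{336h}{22\rho\gamma}\le2\sqrt{\rho t}.$$
Given the clocks and everything before the update, the new value is Gaussian with variance one. Among sets of a given measure, an interval centered at the mean has the largest Gaussian probability. Hence (3) holds with conditional probability at least
$$\mathbb P\big[|\xi|>\sqrt{\rho t}\big]\ge\sqrt{2/\pi}\;e^{-(\sqrt{\rho t}+1)^2/2}\ge e^{-\rho t-2}.$$
The claim follows because $\rho t\ge3$.

(b) Choose $b'$ so that $|X_i-\alpha X_j-b'|\le4h$ on $W$ outside a set of measure less than $22\rho t$. Fix any $b$. Let $H\subseteq W$ be the set of times at which this inequality and $|X_i-b|\le80h$ both hold. Any two values of $X_j$ on $H$ differ by at most $168h/\gamma$.

If $H$ misses the second half of $W$, then $|H|\le t$. Otherwise the frozen value $x$ is one of these values, and (3) gives $|H|\le t+1+22\rho t$. In both cases
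$$\big|\{s\in W:|X_i(s)-b|\le80h\}\big|\le t+1+44\rho t\le(1+45\rho)t .$$
Since $b$ was arbitrary and $|W|=2t$, the claim follows. ∎

### B.6 Proof of Lemma 5

A node has $n\in[T/2,2T]$ updates, except with probability $2e^{-T/8}$. Condition on clocks for which this holds. Let $H(Z)$ be the sum of the absolute jumps of this node in a path $Z$.

By (F2), (F3) and Cauchy–Schwarz,
$$\mathbb Ee^{H(X^\circ)}\le(\mathbb Ee^{2|\xi|})^n\le(2e^2)^n .$$
So $H(X^\circ)\le4n$, except with probability $e^{-n}$. By (F1), $H(X^z)\le\sqrt n$. Together these give $H(X)\le5n$.

Given the past, each jump $\Delta$ of $X$ is Gaussian with variance one. Its density is at most $(2\pi)^{-1/2}$, so the conditional mean of $e^{-4|\Delta|}$ is at most $1/5$. Therefore $\mathbb P[H(X)<n/4]\le(e/5)^n\le e^{-n/2}$.

Since $\hat\sigma_i/\sigma_i=H(X)/n$, a union bound over nodes finishes the proof. ∎

### B.7 Proof of Lemma 6

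Scores are unchanged by normalization, so we work with $X$. Condition on the history before a slot. The pattern $i,i,j,i$ has probability $q$. Independently of the pattern, some node of $N(i)\setminus\{j\}$ is updated in the slot with probability at most $d\tau=\kappa/100$.

Condition on clocks for which the pattern occurs and no such node is updated. Let $\xi_1,\xi_4$ be the noises of the first and last updates in the pattern. By (1),
$$\Delta_i=-A_{ij}\Delta_j+\xi_4-\xi_1 .$$
The value containing $\xi_1$ is overwritten before any neighbor of $i$ reads it. So $\Delta_j$ is independent of $(\xi_1,\xi_4)$, as observed in [1, 3]. If $A_{ij}=0$, the score has mean zero.

Now suppose $|A_{ij}|\ge\kappa$, and put $\epsilon=-\operatorname{sign}A_{ij}$. Given $\Delta_j$, the mean of $\epsilon$ times the score is $\mathbb P[|\xi|\le|A_{ij}\Delta_j|/\sqrt2]$, with $\xi$ standard normal. This is nonnegative, and it is at least $\kappa/4$ when $|\Delta_j|\ge1/2$. Given its past, $\Delta_j$ is Gaussian with variance one, so $|\Delta_j|\ge1/2$ has probability at least $0.6$. The mean is thus at least $0.15\kappa$.

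Now include the slots in which another neighbor is updated. For a non-edge, the conditional mean score has absolute value at most $0.01\kappa q$. For an edge, $\epsilon$ times the conditional mean score is at least $0.13\kappa q$. Scores lie in $[-1,1]$, so the Azuma–Hoeffding inequality bounds the error probability of one test by
$$2\exp\big(-(0.06\kappa q)^2n/2\big)\le2\exp\big(-10^{-6}\kappa^2\tau^7T\big).$$
Here we used $q\ge\tau^4/25$ and $n\ge T/(2\tau)$.

Since $t_*\ge\zeta^{-2}\ge1/\tau\ge1/\kappa$, we have $\kappa^2\tau^7T\ge t_*^{-9}e^{2t_*}\log p$. As $t_*\ge10^4$, the error probability is at most $p^{-20}$. A union bound over ordered pairs finishes the proof. ∎
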